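\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Ker}{\mathbb K}
\newcommand{\Hil}{\mathcal H}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Xc}{\mathcal X}
\newcommand{\ball}{\mathbb B_{\Hil}}
\newcommand{\Mf}{M_{\rm full}}
\newcommand{\Ms}{M_{\rm st}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{How large is the free lunch of spectrally-truncated\\ kernel ridge regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

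\begin{document}
\maketitle

\begin{abstract}
Amini showed that truncating the spectrum of the kernel matrix can strictly lower the maximum risk of optimally tuned kernel ridge regression (KRR) over the unit ball of the reproducing kernel Hilbert space. We determine the order of the largest such gain, over all designs of $n$ points in a cube, for Sobolev and Gaussian kernels. For a Sobolev or Mat\'ern kernel of smoothness $\nu$, in any dimension, it is $(\log n)^{1/3}$ if $\nu$ is not an integer and $(\log\log n)^{1/3}$ if $\nu$ is an integer. For a Gaussian kernel of fixed bandwidth it is bounded. No estimator improves on KRR by a factor of larger order. Thus tuned KRR is minimax rate-optimal on every design for the Gaussian kernel, but has this property for no Sobolev kernel. The same conclusions hold for random designs with an arbitrary covariate distribution.
\end{abstract}

\section{Introduction}

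Suppose that we observe
\begin{align}\label{eq:model}
y_i=f^*(x_i)+w_i,\quad i=1,\dots,n,\qquad w\sim N(0,\sigma^2I_n),
\end{align}
at fixed design points $x_i\in\Xc=[0,1]^d$. The function $f^*$ lies in the unit ball $\ball$ of a reproducing kernel Hilbert space (RKHS) $\Hil$ with continuous kernel $\Ker$. The loss is the squared empirical norm $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. Let $K=\frac1n(\Ker(x_i,x_j))$, and let $\Pi_r$ project onto its top $r$ eigenvectors. The spectrally-truncated kernel ridge regression (ST-KRR) estimator is
\[
\widetilde f_{r,\lambda}=\frac1n\sum_j\alpha_j\Ker(\cdot,x_j),\qquad \alpha=(K+\lambda I)^{-1}\Pi_ry .
\]
The case $r=n$ is the full KRR.

Amini~\cite{amini} computed the maximum risk of $\widetilde f_{r,\lambda}$ over $\ball$ and found a ``free lunch'': once $r$ passes a threshold, discarding nonzero eigenvalues strictly improves on optimally tuned KRR. This gives the sign of the difference but not its size. Let $\Mf$ and $\Ms$ be the maximum risks of KRR and ST-KRR, each optimally tuned for the design. We study
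\[
F_n(\Ker):=\sup_{x_1,\dots,x_n\in\Xc}\ \frac{\Mf}{\Ms},
\]
where designs with $K=0$ are excluded throughout.

Earlier work points in two directions. When the spectrum can be chosen freely, truncation can win by a lot. Dhillon et al.~\cite{dhillon} showed that ridge regression can be worse than principal component regression by an unbounded factor, and Kim et al.~\cite{kim} recently obtained polynomial separations for a large class of spectral filters. These comparisons concern individual targets, and do not say which spectra a given kernel can produce. Truncation also improves the rate for targets much smoother than a generic member of $\ball$~\cite{align}.

On the other hand, KRR is minimax rate-optimal when the spectrum is well behaved. Sufficient conditions include polynomial decay~\cite{cdv}, a doubling condition~\cite{bm}, and the regularity condition of~\cite{ypw}. These are assumptions on the kernel and the design together. For arbitrary designs, Janz et al.~\cite{janz} determine the largest effective dimension of Mat\'ern and Gaussian kernels. This controls the risk of KRR on the hardest design, but does not give its ratio to the best risk on the design at hand.

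In this paper, we fix the kernel and assume nothing about the design. We show that
\[
F_n(\Ker)\asymp
\begin{cases}
(\log n)^{1/3}&\text{for Sobolev kernels of smoothness }\nu\notin\N,\\
(\log\log n)^{1/3}&\text{for Sobolev kernels of smoothness }\nu\in\N,\\
1&\text{for Gaussian kernels of fixed bandwidth.}
\end{cases}
\]
The first case covers the Sobolev-1 kernel of~\cite{amini} and the space $H^2([0,1])$ behind cubic splines. The second covers the space $H^2([0,1]^2)$ behind thin-plate splines. To our knowledge, it was not known whether $F_n$ is bounded for any of these kernels. We also find the largest gain as a function of the minimax risk of the design, find the dependence on the Gaussian bandwidth, and treat random designs.

The gain is large when the spectrum has a spike above a long plateau, a mechanism familiar from~\cite{dhillon,kim}. Our main task is to find the longest plateau that a given kernel admits. For Sobolev kernels, the longest plateaus come from Hardy's inequality, and integer $\nu$ is the critical case in which that inequality loses a logarithm. We borrow three ideas from spectral geometry: approximation adapted to a measure~\cite{bs}, eigenvalue bounds from test functions on disjoint annuli~\cite{gny}, and doubly exponential scales in critical cases~\cite{solomyak,gn}.

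\section{Preliminaries}

Put $\gamma=\sigma^2/n$. The constants $c,C$, and those hidden in $\asymp$ and $\gtrsim$, depend only on the kernel, $d$ and $\sigma$. For Gaussian kernels they do not depend on the bandwidth unless it is said to be fixed.

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K$, with $\mu_i=0$ for $i>n$. By~\cite[Theorem 1]{amini},
\begin{align}\label{eq:risk}
\sup_{f^*\in\ball}\E\|\widetilde f_{r,\lambda}-f^*\|_n^2
=\max\Big\{\max_{i\le r}\frac{\lambda^2\mu_i}{(\mu_i+\lambda)^2},\ \mu_{r+1}\Big\}
+\gamma\sum_{i\le r}\Big(\frac{\mu_i}{\mu_i+\lambda}\Big)^2 .
\end{align}
The formula is stated there for invertible $K$. It also holds for singular $K$, since the vectors $(f^*(x_i))/\sqrt n$ always form the image of the Euclidean unit ball under $K^{1/2}$. The inner maximum is at most $\lambda/4$. Thus $\Ms$ is the infimum of~\eqref{eq:risk} over $r$ and $\lambda>0$, and $\Mf$ is the infimum with $r=n$. We write $M_*$ for the minimax risk over $\ball$ among all estimators.

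\subsection{The spectrum of a measure}

For a finite measure $P$ on $\Xc$, let $\mu_i=\mu_i(P)$ be the ordered eigenvalues of the quadratic form $\|f\|_P^2=\int f^2dP$ on $\Hil$. For the empirical measure of the design, these are the eigenvalues of $K$. Define
\[
N(t)=\#\{i:\mu_i>t\},\qquad S(t)=\sum_i\min\{\mu_i,t\},\qquad \tau=\max_{i\ge1}\min\{\mu_i,\gamma i\}.
\]
The definition of $\tau$ gives $N(\tau)\le\tau/\gamma$.

We use the min--max principle in three ways. First, if $\|f\|_P^2>t\|f\|_\Hil^2$ for all $f\ne0$ in an $m$-dimensional subspace, then $N(t)\ge m$. Second, eigenvalues are monotone in $P$, and $\mu_{i+m}(P+P')\le\mu_i(P)$ if $P'$ consists of $m$ atoms. Third, if $V\subset\Hil$ is a closed subspace of codimension at most $m$, then
\begin{align}\label{eq:trace}
S(t)\le mt+\int\sup_{f\in V\cap\ball}f(x)^2\,dP(x),
\end{align}
because the integral is the trace of the form restricted to $V$.

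The next lemma reduces upper bounds on the gain to bounds on $S$. Part~(a) is a version of the classical near-optimality of truncated series estimators~\cite{dlm}.

\begin{lemma}\label{lem:basic}
For every design:
\begin{itemize}
\item[(a)] $\tau/15\le M_*\le\Ms\le2\tau$.
\item[(b)] If $\tau<\gamma$, then $\Mf\le\tau$. If $S(\tau)\le\theta\tau^2/\gamma$ with $\theta\ge1$, then $\Mf\le2\theta^{1/3}\tau$.
\end{itemize}
\end{lemma}

In particular, replacing ST-KRR by any other estimator increases $F_n$ by a factor of at most $30$.

\section{Main results}

\begin{definition}
A \emph{Sobolev kernel of smoothness} $\nu>0$ is a kernel whose RKHS is, up to equivalence of norms, a closed subspace of finite codimension in $H^s([0,1]^d)$, where $s=\nu+d/2$.
\end{definition}

The Mat\'ern kernel with parameter $\nu$ and any fixed length scale is an example. Finite codimension accommodates $\min(x,x')$ on $[0,1]$, for which $\nu=1/2$. Let $\eps_n=\gamma^{2s/(2s+d)}$ be the usual minimax rate for equispaced designs, and put
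\[
\Lambda_\nu(a)=\begin{cases}\log(e+a),&\nu\notin\N,\\ \log\log(e^e+a),&\nu\in\N.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $\Ker$ be a Sobolev kernel of smoothness $\nu$.
\begin{itemize}
\item[(a)] For every $n$ and every design,
\[
\Mf\le C\,M_*\,\Lambda_\nu\Big(\frac{\eps_n}{\max\{M_*,\gamma\}}\Big)^{1/3}.
\]
\item[(b)] For every $n$ and every $t\in[\gamma,c\,\eps_n]$, there is a design of $n$ distinct points with
\[
M_*\asymp\Ms\asymp t,\qquad \Mf\asymp t\,\Lambda_\nu(\eps_n/t)^{1/3}.
\]
\end{itemize}
Consequently, $F_n(\Ker)\asymp\Lambda_\nu(n)^{1/3}$.
\end{theorem}

The last claim follows by taking $t=\gamma$, since $\eps_n/\gamma$ is a positive power of $n/\sigma^2$. By part~(a), the gain is bounded on every design that is as hard as the equispaced one. By part~(b), the full order $\Lambda_\nu(n)^{1/3}$ is already attained at any minimax risk between $\gamma$ and $\eps_n$ that is polynomially smaller than $\eps_n$. The extremal designs are strongly clustered and depend on $n$.

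Among Sobolev kernels, the order of $F_n$ is not monotone in the speed of eigendecay. It is the same for $\nu=1/2$ and $\nu=3/2$, and smaller for $\nu=1$.

\subsection{The Gaussian kernel}

\begin{theorem}\label{thm:gauss}
Let $\Ker(x,x')=\exp(-|x-x'|^2/2b^2)$ with $0<b\le1$. Then
\[
F_n(\Ker)\asymp\min\{n,b^{-d}\}^{1/3}.
\]
\end{theorem}

For fixed bandwidth, tuned Gaussian KRR is therefore within a constant factor of minimax over $\ball$ for all designs and all sample sizes.

\subsection{Are these kernels regular?}

The regularity condition of~\cite{ypw} asks, in effect, that $S(t)$ be of order $t(1+N(t))$ at the relevant level $t$. Our upper bounds rest on the following estimate of how badly this can fail.

\begin{proposition}\label{prop:spec}
Let $P$ be any probability measure on $\Xc$, let $t>0$, and let $m\ge\max\{1,N(t)\}$ be an integer. For a Sobolev kernel of smoothness $\nu$,
\begin{align}\label{eq:spec}
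S(t)\le C\,tm\,\Lambda_\nu\Big(\frac1{t\,m^{2s/d}}\Big).
\end{align}
For the Gaussian kernel of bandwidth $b\le1$, we have $S(t)\le Cb^{-d}\,tm$.
\end{proposition}

Since $S(t)/t$ is within a factor of $2$ of the effective dimension $\sum_i\mu_i/(\mu_i+t)$, this compares the effective dimension with $N(t)$ for every measure. It also shows how far the usual complexity bound can be from the minimax risk. The critical radius $\delta_n$ used in~\cite{amini} is the positive solution of $\delta_n^4=4\gamma S(\delta_n^2)$.

\begin{corollary}\label{cor:radius}
For a Sobolev kernel of smoothness $\nu$, the supremum of $\delta_n^2/\max\{M_*,\gamma\}$ over all designs is of order $\Lambda_\nu(n)^{1/2}$.
\end{corollary}

\subsection{Random designs}

Now let the $x_i$ be i.i.d.\ from $P$, independent of the noise, and use the loss $\|\cdot\|_P^2$. Define $\Mf^P$, $\Ms^P$ and $M_*^P$ as before, with the expectation also over the design. Tuning parameters and estimators may depend on $P$. We exclude the trivial case $\mu_1(P)=0$.

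\begin{theorem}\label{thm:random}
For a Sobolev kernel of smoothness $\nu$, the bound of Theorem~\ref{thm:main}(a) holds for $\Mf^P$ and $M_*^P$, for every $P$, and
\[
\sup_P\ \Mf^P/\Ms^P\asymp\Lambda_\nu(n)^{1/3}.
\]
For a Gaussian kernel of fixed bandwidth $b\le 1$, we have $\Mf^P\le CM_*^P$ for every $P$.
\end{theorem}

\section{An explicit example}

The effect can be computed by hand for $\Ker(x,x')=\min(x,x')$. For large $n$, take
\[
x_i=\max\{1/i,\ a/n\},\qquad a=2(\sigma^2\log n)^{1/3}.
\]
Then $nK=\frac an\mathbf 1\mathbf 1^T+E$, where
\[
E_{ij}=\Big(\frac1{\max(i,j)}-\frac an\Big)_+=\int_{a/n}^1 1\{u<1/i\}\,1\{u<1/j\}\,du .
\]
Hence $0\preceq E\preceq(1/\max(i,j))_{i,j}\preceq4I$, the last step being Hardy's inequality. It follows that $n\mu_1\in[a,a+4]$ and $n\mu_2\le4$. Moreover,
\[
\sum_{i\ge2}(n\mu_i)^2\ge\|E\|_F^2-16=\sum_{k\le n}(2k-1)\Big(\frac1k-\frac an\Big)_+^2-16=(2-o(1))\log n .
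\]

Apply~\eqref{eq:risk} with $r=n$. If $n\lambda\ge a$, the first term is at least $(1-o(1))a/(4n)$. If $n\lambda\le a$, the second is at least $(2-o(1))\sigma^2\log n/(na^2)$, which is the same quantity. For ST-KRR, take $r=1$ and $\lambda\to0$. We obtain
\[
\Mf\ge\Big(\frac12-o(1)\Big)\frac{(\sigma^2\log n)^{1/3}}{n},\qquad \Ms\le\frac{4+\sigma^2}{n}.
\]
Here rank-one truncation has a strictly better rate than the full KRR.

\section{Proof of the main result}

This section proves~\eqref{eq:spec} and Theorem~\ref{thm:main}. The lemmas and the other results are proved in Appendix~\ref{app}.

\subsection{Tools}

Let $D=d+1$ if $\nu\in\N$ and $d$ is odd, and let $D=d$ otherwise. Put $\Wc=H^{\nu+D/2}(\R^D)$, with norm $\|\cdot\|$. When $\nu\in\N$, this space has integer order, so it has an equivalent norm that is additive in square over disjoint supports. View $\Xc$ as a subset of $\R^D$. By the trace theorem~\cite{adams}, restriction maps $\Wc$ boundedly onto $H^s(\Xc)$. If $q$ is the codimension of $\Hil$, the eigenvalues of $\|f\|_P^2$ on $\Wc$ therefore satisfy
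\begin{align}\label{eq:compare}
c\,\mu^{\Wc}_{i+q}(P)\le\mu_i(P)\le C\mu_i^{\Wc}(P).
\end{align}

Let $f_\rho$ be the part of $f$ with frequencies $|\omega|\le1/\rho$. We say that $f$ is \emph{anchored at $(z,\rho)$} if
\[
\partial^\beta f(z)=0\ \text{ for }|\beta|<\nu,\qquad \partial^\beta f_\rho(z)=0\ \text{ for }|\beta|=\nu .
\]
This is a bounded number of continuous linear conditions. The second group is empty when $\nu\notin\N$. For $j\ge1$, define scales $h_j$ and increasing weights $v_j\ge1$ by
\begin{align}\label{eq:scales}
(h_j,v_j)=\begin{cases}(4^{-j},\ h_j^{-2\nu}),&\nu\notin\N,\\ (e^{-4^j},\ 4^{-j}h_j^{-2\nu}),&\nu\in\N.\end{cases}
\end{align}

\begin{lemma}\label{lem:taylor}
The following hold for $f\in H^{\nu+D/2}(\R^D)$, in any dimension $D$.
\begin{itemize}
\item[(a)] If $f$ is anchored at $(z,\rho)$ and $x\ne z$, then
\[
f(x)^2\le C\|f\|^2|x-z|^{2\nu}\Big(1+1\{\nu\in\N\}\,\Big|\log\frac{|x-z|}\rho\Big|\Big).
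\]
\item[(b)] If $\partial^\beta f(0)=0$ for $|\beta|<\nu$, then $\sum_jv_jf(h_je_1)^2\le C\|f\|^2$, where $e_1$ is the first coordinate vector.
\end{itemize}
\end{lemma}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

\begin{lemma}\label{lem:test}
There is a constant $C_1$ with the following properties.
\begin{itemize}
\item[(a)] If $g_i(x)=\chi(|x-z_i|/\rho_i)$ have disjoint supports and $\rho_i\le\sqrt d$, then
$\|\sum_ia_ig_i\|^2\le C_1\sum_ia_i^2\rho_i^{-2\nu}$.
\item[(b)] Let $\nu\in\N$. Suppose that the functions
\[
g_i(x)=(x-z_i)_{k_i}^{\nu}\ \chi\Big(\frac{\log|x-z_i|-u_i}{\ell_i}\Big)
\]
have disjoint supports, where $k_i$ is a coordinate index, $\ell_i\ge1$ and $e^{u_i+2\ell_i}\le2\sqrt d$. Then
$\|\sum_ia_ig_i\|^2\le C_1\sum_ia_i^2/\ell_i$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:annuli}
Let $Z\subset\R^D$ be finite and nonempty, and let $\Delta(x)=\dist(x,Z)$. Then $\R^D\setminus Z$ is covered by the following sets, each with its center $z$ in $Z$:
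\begin{itemize}
\item fewer than $2|Z|$ pairwise disjoint \emph{annuli} $\{R_-<|x-z|<R_+\}$, with $0\le R_-<R_+\le\infty$, on each of which $|x-z|<2\Delta(x)$;
\item fewer than $|Z|$ \emph{junctions} $\{x:|x-z|\le C\rho,\ \Delta(x)\ge\rho\}$, with $\rho>0$.
\end{itemize}
\end{lemma}

We will use the following \emph{greedy selection} twice. Consider a family of closed balls whose radii are bounded away from zero. Among the balls whose doubles miss the doubles of those already chosen, choose one whose radius is at most twice the infimum, and repeat. If this process stops, then
\begin{align}\label{eq:greedy}
\text{every ball $B(x,\rho)$ in the family has a chosen center within distance $6\rho$ of $x$.}
\end{align}
Indeed, $B(x,\rho)$ was still eligible when the first ball whose double meets $B(x,2\rho)$ was chosen. That ball therefore has radius at most $2\rho$.

\subsection{The upper bound}

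\begin{proof}[Proof of~\eqref{eq:spec}]
By~\eqref{eq:compare}, after changing $t$ by a constant factor and $m$ to $m+q$, we may work in $\Wc$.

\medskip\noindent\emph{Step 1: Locating the mass.}
Call $B(x,\rho)$ \emph{heavy} if $\rho\le\sqrt d$ and $\rho^{2\nu}P(B(x,\rho))>C_1t$. The radii of heavy balls are bounded away from zero. Given heavy balls with disjoint doubles, the functions in Lemma~\ref{lem:test}(a) span a space on which $\|f\|_P^2>t\|f\|^2$. So the greedy selection stops after at most $N(t)\le m$ balls.

Let $Z$ consist of the chosen centers and a regular grid of $\lceil m^{1/d}\rceil^d$ points in $\Xc$. Put
\[
\Delta(x)=\dist(x,Z),\qquad \Delta_0=(tm)^{1/(2\nu)},\qquad \Delta_1=\sqrt d\,m^{-1/d}.
\]
Then $|Z|\le Cm$, we have $\Delta\le\Delta_1$ on $\Xc$, and
\begin{align}\label{eq:ratio}
(\Delta_1/\Delta_0)^{2\nu}=d^\nu/(tm^{2s/d}).
\end{align}
For all $z\in\R^D$, $\rho>0$ and $\kappa\ge1$,
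\begin{align}\label{eq:light}
P\{x:|x-z|\le\kappa\rho,\ \Delta(x)\ge\rho\}\le C_\kappa\,t\rho^{-2\nu}.
\end{align}
If $\rho>\sqrt d$, this set misses $\Xc$. Otherwise, cover it by $O(\kappa^D)$ balls of radius $\rho/7$ centered in the set. None of them is heavy, by~\eqref{eq:greedy}.

\medskip\noindent\emph{Step 2: The case $\nu\notin\N$.}
Let $V$ consist of the functions anchored at every point of $Z$. By~\eqref{eq:trace} and Lemma~\ref{lem:taylor}(a),
\[
S(t)\le Ctm+C\int\Delta^{2\nu}dP .
\]
The region $\{\Delta\le\Delta_0\}$ contributes at most $tm$ to the integral. Each region $\{\rho\le\Delta<2\rho\}$ contributes at most $Ctm$, by summing~\eqref{eq:light} over $z\in Z$. At most $C\log(e+\Delta_1/\Delta_0)$ such regions cover the rest of $\Xc$. Now use~\eqref{eq:ratio}.

\medskip\noindent\emph{Step 3: A second selection when $\nu\in\N$.}
Apply Lemma~\ref{lem:annuli} to $Z$. We repeat Step~1 on each annulus, in the variable $\log|x-z|$. For an annulus $A$ with center $z_A$ and radii $R_\pm$, let
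\[
J_A=\{u:\ \max(R_-,\Delta_0)<e^u<\min(R_+,2\Delta_1)\}.
\]
Every $x\in A\cap\Xc$ with $\Delta(x)>\Delta_0$ has $\log|x-z_A|\in J_A$. Discard the annuli for which $J_A$ is empty, and define a measure on $J_A$ by
\[
W_A(I)=\int1\{\log|x-z_A|\in I\cap J_A\}\,|x-z_A|^{2\nu}\,dP(x).
\]
Since $\Delta(x)>|x-z_A|/2$ on $A$, inequality~\eqref{eq:light} gives
\begin{align}\label{eq:unit}
W_A([u,u+1])\le Ct\quad\text{for all }u.
\end{align}

Call $I=[u-\ell,u+\ell]$ \emph{heavy} if $\ell\ge1$, its double lies in $J_A$, and $\ell\,W_A(I)>D^\nu C_1t$. Consider the function $g$ of Lemma~\ref{lem:test}(b) with parameters $z_A,u,\ell$. Since $D^{-1}\sum_kx_k^{2\nu}\ge D^{-\nu}|x|^{2\nu}$, some choice of its coordinate index gives
\[
\|g\|_P^2\ge D^{-\nu}W_A(I)>C_1t/\ell .
\]
Run the greedy selection on the heavy intervals of each $J_A$. The annuli are disjoint, so all the resulting functions $g$ have disjoint supports. By Lemma~\ref{lem:test}(b), at most $N(t)$ intervals are chosen \emph{in total}.

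Let $U_A$ consist of the centers chosen in $J_A$ and the two endpoints of $J_A$, so that $\sum_A|U_A|\le Cm$. Write $\Delta_A(u)=\dist(u,U_A)$. For $R\ge7$, the set $\{u\in J_A:R\le\Delta_A(u)<2R\}$ is covered by $C|U_A|$ intervals of half-length $R/7$ centered in the set. Their doubles lie in $J_A$, and by~\eqref{eq:greedy} they are not heavy. The set thus has $W_A$-measure at most $C|U_A|t/R$. The set $\{\Delta_A<7\}$ has measure at most $C|U_A|t$, by~\eqref{eq:unit}. Summing over dyadic $R$ gives
\begin{align}\label{eq:neck}
\int(1+\Delta_A)\,dW_A\le Ct\,|U_A|\log(e+|J_A|),\qquad |J_A|\le\log(2\Delta_1/\Delta_0).
\end{align}

\medskip\noindent\emph{Step 4: The case $\nu\in\N$.}
Let $V$ consist of the functions anchored at $(z,\Delta_0)$ for each $z\in Z$, at $(z,\rho)$ for each junction, and at $(z_A,e^u)$ for each $A$ and $u\in U_A$. Its codimension is at most $Cm$. We bound the integral in~\eqref{eq:trace} by Lemma~\ref{lem:taylor}(a).

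On $\{\Delta\le\Delta_0\}$ the integrand is at most $C\Delta^{2\nu}(1+\log(\Delta_0/\Delta))\le C\Delta_0^{2\nu}=Ctm$. On a junction it is at most $C\rho^{2\nu}$, so each junction contributes at most $Ct$ by~\eqref{eq:light}. What remains of an annulus $A$ contributes at most $C\int(1+\Delta_A)\,dW_A$. Adding these bounds and using~\eqref{eq:ratio} and~\eqref{eq:neck} proves~\eqref{eq:spec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:basic}, we have $M_*\asymp\tau$ and may assume $\tau\ge\gamma$. Apply~\eqref{eq:spec} with $t=\tau$ and $m=\lfloor\tau/\gamma\rfloor$. Since
\[
1/(\tau m^{2s/d})\le C(\eps_n/\tau)^{(2s+d)/d},
\]
Lemma~\ref{lem:basic}(b) applies with $\theta=C\Lambda_\nu(\eps_n/\tau)$.
\end{proof}

\subsection{The extremal designs}

The spectrum that we aim for is the following.

\begin{lemma}\label{lem:plateau}
Let $m,L\ge1$ and $t=\gamma m$. Suppose that a design satisfies
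\[
N(Ct)\le Cm,\qquad N(ct)\ge cmL,
\]
and has an eigenvalue $\mu\asymp L^{1/3}t$. Then $\tau\asymp t$ and $\Mf\gtrsim L^{1/3}t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Decreasing $t$ by a factor of at most $2^d$, we may assume that $t=\gamma m$ with $m=k^d$ and $k\in\N$. Let $L$ be the largest integer with
\begin{align}\label{eq:L}
2(1+\sigma^{-2})L^{4/3}v_L\le\eps_n/t .
\end{align}
If the constant $c$ in the theorem is small, then $L$ exceeds any prescribed constant, and~\eqref{eq:scales} gives $L\asymp\Lambda_\nu(\eps_n/t)$.

Divide $\Xc$ into $m$ cubes $Q$ of side $1/k$, with centers $z_Q$. Let $P_0$ put mass $tk^{2\nu}v_j$ at each of the $mL$ points
\[
x_{Q,j}=z_Q+h_je_1/k,\qquad 1\le j\le L .
\]
Its total mass is at most $tm^{2s/d}Lv_L=(t/\eps_n)^{(2s+d)/d}Lv_L\le(t/\eps_n)Lv_L$.

\medskip\noindent\emph{Few eigenvalues are much larger than $t$.}
Let $|f|_{s,Q}$ be the Sobolev seminorm of order $s$ on $Q$ (the Slobodeckij seminorm if $s\notin\N$). Put $f_Q(x)=f(z_Q+x/k)$ on $Q_0=[-\frac12,\frac12]^d$, so that $|f_Q|_{s,Q_0}^2=k^{-2\nu}|f|_{s,Q}^2$. Require each $f_Q$ to be $L^2(Q_0)$-orthogonal to polynomials of degree at most $s$, and to have vanishing derivatives of order less than $\nu$ at $0$. These are $C_2m$ linear conditions, for an integer constant $C_2$.

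Apply Lemma~\ref{lem:taylor}(b) to an extension of $f_Q$ to $\R^d$, and then the Poincar\'e inequality~\cite{ds}. This gives $\sum_jv_jf_Q(h_je_1)^2\le C\|f_Q\|_{H^s(Q_0)}^2\le C|f_Q|^2_{s,Q_0}$. Hence
\[
\|f\|_{P_0}^2\le Ct\sum_Q|f|_{s,Q}^2\le Ct\|f\|_\Hil^2,
\]
and therefore
\begin{align}\label{eq:few}
\mu_{C_2m+1}(P_0)\le Ct .
\end{align}

\medskip\noindent\emph{Many eigenvalues are at least of order $t$.}
We attach a function from Lemma~\ref{lem:test} to each $x_{Q,j}$. If $\nu\notin\N$, use part~(a) with center $x_{Q,j}$ and radius $h_j/(4k)$. Its support lies in $\{h_j/2<k|x-z_Q|<3h_j/2\}$. If $\nu\in\N$, use part~(b) with center $z_Q$, the first coordinate, $u=\log(h_j/k)$ and $\ell=4^{j-1}$. Its support lies in $\{h_j^{3/2}<k|x-z_Q|<h_j^{1/2}\}$, and its value at $x_{Q,j}$ is $(h_j/k)^\nu$.

In both cases the supports are disjoint. Rescaling so that $g_{Q,j}(x_{Q,j})=1$, we get
\[
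\Big\|\sum a_{Q,j}g_{Q,j}\Big\|^2\le C\sum a_{Q,j}^2k^{2\nu}v_j=\frac Ct\Big\|\sum a_{Q,j}g_{Q,j}\Big\|_{P_0}^2 .
\]
Together with~\eqref{eq:compare}, this shows that for any measure $P$ and any $a>0$,
\begin{align}\label{eq:many}
\mu_i(P)\ge c\,at\quad\text{if $P\ge aP_0$ on $i+q$ of the points $x_{Q,j}$.}
\end{align}

\medskip\noindent\emph{Adding the spike.}
Let $i_0=C_2m+2$. Since $L$ is large, $mL\ge2(i_0+q)$. Multiply the masses of $i_0+q$ of the points by $L^{1/3}$. Then round every mass up to a multiple of $1/n$. Each mass was at least $t\ge\sigma^2/n$, so rounding multiplies it by at most $1+\sigma^{-2}$. By~\eqref{eq:L}, the total is now at most $1/2$. Put the remaining mass at one further point. The result is the empirical measure $P$ of a design of size $n$.

Apart from one atom, $P\le CL^{1/3}P_0$. Apart from $i_0+q+1$ atoms, $P\le CP_0$. Hence~\eqref{eq:few} and~\eqref{eq:many} give
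\begin{align}\label{eq:final}
\mu_{i_0}(P)\asymp L^{1/3}t,\qquad \mu_{2i_0+q}(P)\le Ct,\qquad \mu_{mL-q}(P)\ge ct .
\end{align}
The kernel is continuous, so these bounds survive a small perturbation that makes the design points distinct. Lemmas~\ref{lem:basic} and~\ref{lem:plateau} give $M_*\asymp\Ms\asymp t$ and $\Mf\gtrsim L^{1/3}t$. Part~(a) gives the matching upper bound on $\Mf$.
\end{proof}

\appendix
\section{Remaining proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
If $N(\tau)=0$, which is the case when $\tau<\gamma$, let $\lambda\to\infty$ in~\eqref{eq:risk} to get $\Ms\le\Mf\le\mu_1\le\tau$. Otherwise, $r=N(\tau)$ and $\lambda\to0$ give $\Ms\le2\tau$.

For the lower bound, choose $i$ with $\mu_i\ge\tau$ and $\gamma i\ge\tau$. Let $\phi_1,\dots,\phi_i$ be leading eigenfunctions, normalized in the norm of the loss. The functions $\sqrt{\tau/i}\sum_{j\le i}\pm\phi_j$ lie in $\ball$. Changing one sign gives Kullback--Leibler divergence $2\tau/(\gamma i)\le2$, so the two densities satisfy $\int\min(p,p')\ge e^{-2}/2$~\cite[Lemma 2.6]{tsybakov}. As in Assouad's lemma, each coordinate then contributes at least $(\tau/i)e^{-2}/2$ to the risk averaged over the signs. Thus $M_*\ge\tau e^{-2}/2\ge\tau/15$.

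Finally, \eqref{eq:risk} gives
\begin{align}\label{eq:ridge}
\Mf\le\lambda/4+\gamma N(\tau)+\gamma\tau S(\tau)/\lambda^2\le\lambda/4+\tau+\theta\tau^3/\lambda^2 .
\end{align}
Take $\lambda=2\theta^{1/3}\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Take $z=0$. Call $a$ the symbol of the functional $f\mapsto\int\hat f(\omega)a(\omega)\,d\omega$, with $\hat f$ normalized so that evaluation at $h$ has symbol $e^{ih\cdot\omega}$. The squared norm of $f$ is equivalent to $\int|\hat f|^2(1+|\omega|^2)^{\nu+D/2}$, and we use this version. In polar coordinates, two functionals with symbols bounded by $\Phi(|\omega|)$ and $\Phi'(|\omega|)$ have inner product of modulus at most
\begin{align}\label{eq:symbol}
C\int_0^\infty\Phi(\xi)\Phi'(\xi)\,\xi^{-2\nu}\min\{1,\xi\}\,\frac{d\xi}\xi .
\end{align}
Let $p=\lceil\nu\rceil$ and $R_hf=f(h)-\sum_{|\beta|<p}\partial^\beta f(0)h^\beta/\beta!$. Its symbol is $e^{ih\cdot\omega}-\sum_{k<p}(ih\cdot\omega)^k/k!$. With $\xi=|\omega|$, this is bounded by
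\[
C(|h|\xi)^\nu\psi(|h|\xi),\qquad \psi(a)=\min\{a^{p-\nu},a^{p-\nu-1}\}.
\]

If $\nu\notin\N$, then $\psi(a)\le\min\{a,1/a\}^\eta$ for some $\eta>0$. For $0<|h'|\le|h|$, the bound~\eqref{eq:symbol} gives
\begin{align}\label{eq:gram1}
|\langle R_h,R_{h'}\rangle|\le C(|h||h'|)^\nu(|h'|/|h|)^{\eta/2}.
\end{align}
Taking $h=h'$ proves~(a) in this case.

If $\nu\in\N$, then $\psi(a)=\min\{1,1/a\}$. For $0<|h'|\le|h|\le1/2$, the bound~\eqref{eq:symbol} gives
\begin{align}\label{eq:gram2}
|\langle R_h,R_{h'}\rangle|\le C(|h||h'|)^\nu\log(1/|h|).
\end{align}
For $f$ anchored at $(0,\rho)$, we may subtract $1\{\xi\le1/\rho\}(ih\cdot\omega)^\nu/\nu!$ from the symbol of $R_h$ without changing the value $R_hf=f(h)$. The new symbol is bounded by
\[
C(|h|\xi)^\nu\Big(\min\{|h|\xi,(|h|\xi)^{-1}\}+1\{\xi\text{ lies between }1/\rho\text{ and }1/|h|\}\Big).
\]
By~\eqref{eq:symbol}, the squared norm of the functional is at most $C|h|^{2\nu}(1+|\log(|h|/\rho)|)$. This proves~(a).

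For~(b), insert~\eqref{eq:scales} into~\eqref{eq:gram1} or~\eqref{eq:gram2}. The Gram matrix of the functionals $\sqrt{v_j}R_{h_je_1}$ has $(j,k)$ entry at most $C2^{-\eta|j-k|}$ or $C2^{-|j-k|}$ in modulus, respectively. Its row sums are bounded, and hence so is its operator norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
(a) For each integer $k\ge0$, scaling and disjointness give $\|\sum a_ig_i\|_{H^k}^2\le C_k\sum a_i^2\rho_i^{D-2k}$. Interpolate the map $(a_i)\mapsto\sum a_ig_i$ between $k=0$ and an integer $k>\nu+D/2$.

(b) By disjointness, it suffices to treat one function $g$, centered at $0$. The order $k=\nu+D/2$ is an integer larger than $\nu$. In each nonzero term of $\nabla^kg$, at least one derivative therefore falls on the cutoff. Since $\ell\ge1$, this gives $|\nabla^kg(x)|\le C\ell^{-1}|x|^{-D/2}$. The support has logarithmic width at most $4\ell$, so $\int|\nabla^kg|^2\le C/\ell$. The support also lies in a ball of radius $2\sqrt d$, so Friedrichs' inequality controls the lower derivatives.
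\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:annuli}]
For nonempty $Y\subset Z$, let $G(Y)=\dist(Y,Z\setminus Y)$, with $G(Z)=\infty$. Call $Y$ a \emph{cluster} if $G(Y)>100\diam Y$. Two intersecting clusters are nested, since otherwise $G(Y)\le\diam Y'$ and $G(Y')\le\diam Y$, which is impossible. Hence there are fewer than $2|Z|$ clusters. For each one, pick $z_Y\in Y$ and set
\[
A_Y=\{x:\ 10\diam Y<|x-z_Y|<G(Y)/10\}.
\]
Let $x\in A_Y$ and $R=|x-z_Y|$. The points of $Y$ are at distance between $0.9R$ and $1.1R$ from $x$, and the other points of $Z$ are at distance more than $9R$. So $R<2\Delta(x)$ and $Y=Z\cap B(x,2\Delta(x))$. In particular, the annuli are disjoint.

Now order $Z$ by farthest-point traversal: each $z_i$, $i\geq 2$, maximizes the distance $\rho_i$ to $\{z_1,\dots,z_{i-1}\}$, and $\rho_1=\infty$. For every $a>0$, each point of $Z$ is then within $a$ of some $z_i$ with $\rho_i>a$.

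Suppose that $x\notin Z$ lies in no annulus. Write $\Delta=\Delta(x)$ and $Y=Z\cap B(x,100\Delta)$. If $\diam Y<\Delta/10$, then $Y\subset B(x,1.1\Delta)$ and $G(Y)>98\Delta$. This would make $Y$ a cluster with $x\in A_Y$. So $Y$ contains two points at distance at least $\Delta/10$. Taking $a=\Delta/30$, we find $k<i$ with $z_k,z_i\in B(x,101\Delta)$ and $\rho_i>\Delta/30$. Also $\rho_i\le|z_i-z_k|\le202\Delta$. Thus $x$ lies in the junction with center $z_i$ and $\rho=\rho_i/202$. There are $|Z|-1$ such junctions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plateau}]
The first assumption gives $\min\{\mu_i,\gamma i\}\le Ct$ for all $i$. Taking $i=N(ct)$ gives $\tau\ge ct$. Now consider~\eqref{eq:risk} with $r=n$. If $\lambda>8\mu$, the first term is at least $\mu/4$. If $\lambda\le8\mu$, the second is at least
\[
\gamma\,cmL\Big(\frac{ct}{ct+8\mu}\Big)^2\gtrsim tL\cdot L^{-2/3}.\qedhere
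\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spec} for the Gaussian kernel]
We may use the RKHS on all of $\R^d$, since this does not change the nonzero eigenvalues. First let $b=1$, and let $P$ be a finite measure on $\{|x|^2\le1/2\}$. The RKHS consists of the functions $f(x)=e^{-|x|^2/2}\sum_\beta a_\beta x^\beta$ with $\|f\|_\Hil^2=\sum_\beta\beta!\,a_\beta^2<\infty$. If $f(0)=0$, group the monomials by their first variable with a positive exponent. This gives
\[
f=\sum_{k=1}^dx_kg_k,\qquad \sum_k\|g_k\|_\Hil^2\le\|f\|_\Hil^2,
\]
where $x_k$ is the $k$th coordinate and $g_k$ depends linearly on $f$.

Let $\Hil'$ be the orthogonal complement of the top $N(t)$ eigenfunctions, and let $\Ker'$ be its kernel. Let $V$ consist of the $f$ with $f(0)=0$ and all $g_k\in\Hil'$. For $f\in V\cap\ball$,
\[
f(x)^2\le|x|^2\sum_kg_k(x)^2\le\tfrac12\Ker'(x,x)
\]
on the support of $P$. Since $\int\Ker'(x,x)\,dP\le S(t)$, inequality~\eqref{eq:trace} gives $S(t)\le t(1+dN(t))+S(t)/2$. Hence $S(t)\le2t(1+dN(t))$.

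In general, split $\Xc$ into $O(b^{-d})$ cells of radius at most $b/\sqrt2$. After translation and scaling, the bound above applies to the restriction of $P$ to each cell, whose counting function is at most that of $P$. It remains to note that $S(t)$ is subadditive in the measure. To see this, apply~\eqref{eq:trace} with $V$ orthogonal to every eigenfunction, of every summand, whose eigenvalue exceeds $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
For the upper bound we may assume $\tau\ge\gamma$. Proposition~\ref{prop:spec} and the trivial bound $S(\tau)\le n\tau$ allow $\theta=C\min\{n,b^{-d}\}$ in Lemma~\ref{lem:basic}(b).

For the lower bound, let $L=\lfloor c\min\{n,b^{-d}\}\rfloor$ with $c$ small. Since $F_n\ge1$, we may assume $L\ge1$. Choose $L+2$ points of $\Xc$ in the lattice $Cb\,\mathbb Z^d$. For $C$ large, their Gram matrix lies between $I/2$ and $2I$, by diagonal dominance. Use $L$ of the points once each, one point $\lceil L^{1/3}\rceil$ times, and the last point for all remaining observations. The nonzero eigenvalues of $K$ are within a factor of $2$ of the ordered masses of these points. So Lemma~\ref{lem:plateau} applies with $m=1$.
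\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Let $t=\max\{\tau,\gamma\}$. We have $S(\delta_n^2)\le\delta_n^2N(t)+S(t)$ and $N(t)\le t/\gamma$. By~\eqref{eq:spec}, $\delta_n^4\le4t\delta_n^2+Ct^2\Lambda_\nu(n)$, which gives the upper bound.

For the design in Theorem~\ref{thm:main}(b) with $t=\gamma$, the bounds~\eqref{eq:final} give $\delta_n^4\ge ctL\min\{t,\delta_n^2\}$. Hence $\delta_n^2\gtrsim tL^{1/2}$. This covers all large $n$. For the finitely many other $n$, any design with $K\ne0$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Define $\tau$, $N$ and $S$ from $P$. The Kullback--Leibler divergence between the models for $f$ and $g$ is $\|f-g\|_P^2/(2\gamma)$, so the proof of Lemma~\ref{lem:basic} gives $M_*^P\ge\tau/15$. If $\tau<\gamma$, letting $\lambda\to\infty$ gives $\Mf^P\le\tau$.

\medskip\noindent\emph{Upper bounds.}
Assume $\tau\ge\gamma$. We use an exchangeability argument in the spirit of~\cite{mr}. Draw an independent $x_0\sim P$. Let $\mathbf K=(\Ker(x_i,x_j))_{i,j=0}^n$, $G=\mathbf K(\mathbf K+n\lambda I)^{-1}$, $\mathbf f=(f^*(x_i))_{i=0}^n$ and $\kappa=\sup_x\Ker(x,x)$. The leave-one-out identity for ridge regression reads
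\[
(1-G_{00})\big(\widetilde f_{n,\lambda}(x_0)-f^*(x_0)\big)=((G-I)\mathbf f)_0+\sum_{j\ge1}G_{0j}w_j .
\]
We have $1-G_{00}\ge n\lambda/(\kappa+n\lambda)$ and $|(G-I)\mathbf f|^2\le n\lambda/4$. By exchangeability,
\[
\E\|\widetilde f_{n,\lambda}-f^*\|_P^2\le\Big(1+\frac\kappa{n\lambda}\Big)^2\Big(\frac\lambda4+\gamma\,\E\tr G^2\Big).
\]
Remove the top $N(\tau)$ eigenfunctions from $\Ker$, and let $\mathbf K'$ be the Gram matrix of the remaining kernel. Then $\tr G^2\le N(\tau)+\|\mathbf K'\|_F^2/(n\lambda)^2$. Separating diagonal and off-diagonal entries gives
\[
\E\|\mathbf K'\|_F^2\le(n+1)(\kappa+n\tau)S(\tau)\le Cn^2\tau S(\tau).
\]
So~\eqref{eq:ridge} holds for $\Mf^P$, up to a constant factor, whenever $\lambda\ge\gamma$. Both upper bounds now follow from Proposition~\ref{prop:spec}, as for fixed designs.

\medskip\noindent\emph{Lower bound.}
The ratio is at least $1$, so we may assume that $n$ is large. Take the measure $P$ in~\eqref{eq:final}, before perturbation, with $t\asymp(\gamma\eps_n)^{1/2}$. Then $L\asymp\Lambda_\nu(n)$. There are at most $n$ atoms, each of mass at least $t$, and $nt$ grows like a power of $n$. By the Chernoff bound, the empirical measure $P_n$ satisfies $P/2\le P_n\le2P$ on an event $\mathcal E$ of probability at least $1-2ne^{-cnt}$. On $\mathcal E$, the two losses agree within a factor of $2$, and so do the two spectra.

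For ST-KRR, take $r=2i_0+q$ and $\lambda=t$. On $\mathcal E$, the conditional risk is $O(t)$ by~\eqref{eq:risk} and~\eqref{eq:final}. Off $\mathcal E$ it is $O(1/t)$, because $\|\widetilde f_{r,\lambda}\|_\Hil^2\le|y|^2/(n\lambda)$. Hence $\Ms^P\le Ct$.

For the full KRR, let $f^*$ be an eigenfunction of $P$ with $\|f^*\|_\Hil=1$ and eigenvalue $\mu=\mu_{i_0}(P)\asymp L^{1/3}t$. Condition on a design in $\mathcal E$. If $\lambda\le8\mu$, the variance is $\gtrsim L^{1/3}t$, as in Lemma~\ref{lem:plateau}. If $\lambda>8\mu$, the conditional mean $\bar f$ of the estimator satisfies $\lambda\|\bar f\|_\Hil^2\le\|f^*\|_n^2\le2\mu$. Then $\|\bar f\|_\Hil\le1/2$, and
\[
\|\bar f-f^*\|_P^2\ge\mu\langle\bar f-f^*,f^*\rangle_\Hil^2\ge\mu/4 .
\]
In both cases the risk is $\gtrsim L^{1/3}t$, so $\Mf^P/\Ms^P\gtrsim\Lambda_\nu(n)^{1/3}$.
\end{proof}

\end{document}
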